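\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{assum}{Assumption}
\newtheorem{rem}{Remark}
\newtheorem{exmp}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\0}{\mathbf{0}}
\newcommand{\mc}{\mathcal}
\newcommand{\de}{\mathrm{d}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Behavioral-Feedback SIR Epidemics on Connected Networks:\\
Stability at the Threshold and Unimodality beyond Rank One}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the network behavioral-feedback SIR model of Alutto, Cianfanelli, Como and Fagnani, and extend both their stability theorem, which excludes the epidemic threshold, and their unimodality theorem, which requires a rank-$1$ interaction matrix. We first give a necessary and sufficient condition for the stability of an equilibrium point at the threshold, when the interaction matrix is analytic and the linearized infection matrix is irreducible. Then, we consider irreducible contact matrices modulated by local feedbacks, with incidence increasing in the susceptible fractions and increasing and concave in the infected ones. We construct a unimodal aggregate infection curve for two families of contact matrices: the diagonally symmetrizable ones with exactly one positive eigenvalue, and the block-cyclic ones with rank-$1$ blocks. This requires an explicit bound on the feedback, which holds automatically in rank one and when the feedback depends on the susceptible fractions only. Finally, we prove that there is no other family: for every other irreducible contact matrix, if the fully susceptible state is above the threshold, every strictly increasing function of the infected fractions fails to be unimodal along some solution.
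\end{abstract}

\section{Introduction}

Two features make the Susceptible-Infected-Recovered (SIR) model \cite{KM} a convenient basis for planning interventions. A single threshold separates the disease-free states that withstand a new introduction of the pathogen from those that do not, and the infection curve has a single peak. The second feature survives several forms of behavioral response in a homogeneous population \cite{CS,ACF}. In a heterogeneous population, instead, several peaks may occur \cite{ACCF1,BCDI}.

For the network SIR model with a constant irreducible interaction matrix, Mei et al.\ \cite{Mei} proved that a weighted sum of the infected fractions decreases once the system is below the threshold. Their weights depend on the state, and the sum need not be unimodal. For rank-$1$ matrices, Alutto et al.\ \cite{ACCF1} found fixed weights that give a unimodal curve along every solution.

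The work closest to ours is \cite{ACCF2}, which introduces the network behavioral-feedback SIR (NBF-SIR) model, where the interaction matrix depends on the epidemic state. Theorem~1 of \cite{ACCF2} states that an equilibrium point is stable strictly below the threshold and unstable strictly above it. The threshold itself is left out, although the equilibrium points that \cite{ACCF2} singles out as targets for a planner lie on the boundary of the stable region. Theorem~2 of \cite{ACCF2} gives a unimodal aggregate infection curve for rank-$1$ matrices with monotone and concave local feedback. Higher rank, and homophily in particular, is proposed there as an open direction.

This paper makes three contributions. First, when the linearized infection matrix is irreducible, we give stability and instability conditions at the threshold in terms of its dominant eigenvalue along one curve. For analytic interaction matrices these conditions are exhaustive (Theorem~\ref{thm:stab}). Second, we extend the unimodality theorem of \cite{ACCF2} to two families of irreducible contact matrices, called Lorentzian and cyclic, which contain matrices of every rank (Theorem~\ref{thm:uni}). We keep the monotonicity and concavity assumptions of \cite{ACCF2} and add one node-wise inequality that is void in rank one. Third, under the same monotonicity and concavity assumptions, we prove that no other irreducible contact matrix admits a unimodal aggregate if the fully susceptible state is above the threshold, even when nonlinear or discontinuous aggregates are allowed (Theorem~\ref{thm:conv}). In particular, we determine exactly which connected network SIR models without feedback admit a unimodal aggregate (Corollary~\ref{cor:iff}).

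Some of our tools come from elsewhere. Rescaling time by the distance from a manifold of equilibria is standard in the theory of bifurcations without parameters \cite{Lieb}. Symmetrizable matrices with one positive eigenvalue appear in the work of Delmas, Dronnier and Zitt \cite{DDZ} on a conjecture of Hill and Longini. There they are shown to make the reproduction number a concave function of the vaccination profile, which is a static property. We call them Lorentzian after \cite{BH}. Our aggregates are built from concave homogeneous functions, like the Lyapunov antinorms of positive switched systems \cite{GLP}. The passage from inequalities along cycles to a closed differential form, used for Theorem~\ref{thm:conv}, is borrowed from revealed preference theory \cite{Hou,Var}.

Section~\ref{sec:model} recalls the model. Section~\ref{sec:stab} deals with stability and Section~\ref{sec:trans} with the transient behavior. Section~\ref{sec:concl} lists what remains open, and two lemmas are proved in the appendices.

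\subsection{Notation}

The symbols $\1$, $\0$ and $I$ stand for the all-one vector, the zero vector and the identity matrix. For a vector $x$, $[x]$ is the diagonal matrix with diagonal $x$, and $|x|=\sum_i|x_i|$. We write $x\le y$, respectively $x<y$, when the inequality holds in every entry. The spectral radius of a nonnegative matrix $A$ is $\lambda_{\max}(A)$. Irreducible matrices are understood to be nonzero, and eigenvalues are counted with multiplicity.

\section{Model definition}\label{sec:model}

Let $x_i$ and $y_i$ be the susceptible and infected fractions of subpopulation $i=1,\dots,n$. Given a $\mc C^1$ interaction matrix $A:[0,1]^{2n}\to\R_+^{n\times n}$ and a recovery rate $\gamma>0$, the NBF-SIR model is
\begin{equation}\label{eq:model}
\dot x=-[x]A(x,y)y,\qquad \dot y=[x]A(x,y)y-\gamma y,
\end{equation}
on the state space $\mc S=\{(x,y)\in[0,1]^{2n}:x+y\le\1\}$. Stability always means Lyapunov stability in $\mc S$. We use the following facts without further mention.

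\begin{prop}[{\cite[Proposition 1]{ACCF2}}]
Every initial state in $\mc S$ gives a unique solution of \eqref{eq:model}, which remains in $\mc S$. Along it, $x$ is non-increasing, positive entries of $x$ and $y$ remain positive, and $y(t)\to\0$. The equilibrium points are the states with $y=\0$.
\end{prop}

Section~\ref{sec:stab} concerns general interaction matrices, whereas Section~\ref{sec:trans} concerns the following class.

\begin{assum}\label{ass}
The interaction matrix is $A_{ij}(x,y)=g_i(x_i)K_{ij}f_j(y_j)$, where the \emph{contact matrix} $K\in\R_+^{n\times n}$ is irreducible and $g_i\in\mc C^1$, $f_i\in\mc C^2$ are positive on $[0,1]$. The functions
\[
\psi_i(x_i)=x_ig_i(x_i),\qquad \phi_i(y_i)=y_if_i(y_i)
\]
satisfy $\psi_i'>0$, $\phi_i'>0$ and $\phi_i''\le0$.
\end{assum}

Under Assumption~\ref{ass}, the model reads
\begin{equation}\label{eq:local}
\dot x=-[\psi(x)]K\phi(y),\qquad \dot y=[\psi(x)]K\phi(y)-\gamma y .
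\end{equation}
The case $K=\1\1^T$ is the setting of \cite[Theorem 2]{ACCF2}, with monotonicity understood as positivity of the derivative, as in the proof given there. Constant $f$ and $g$ give the network SIR model with an arbitrary irreducible interaction matrix.

\begin{exmp}\label{ex:sat}
Assumption~\ref{ass} holds for irreducible $K$ if every $g_i$ is positive, $\mc C^1$ and non-decreasing, and
\[
f_i(y_i)=\frac1{1+\alpha_iy_i},\qquad\alpha_i\ge0 .
\]
This is the saturating feedback of \cite[Example 1]{ACCF2}, with node-dependent strength.
\end{exmp}

\section{Stability of the equilibrium points at the threshold}\label{sec:stab}

Let $M(x)=[x]A(x,\0)$ be the linearized infection matrix and $\lambda(x)=\lambda_{\max}(M(x))$. By \cite[Theorem 1]{ACCF2}, $(x^*,\0)$ is stable if $\lambda(x^*)<\gamma$ and unstable if $\lambda(x^*)>\gamma$.

Suppose that $M(x^*)$ is irreducible, so that $x^*>\0$. For $x$ near $x^*$, the eigenvalue $\lambda(x)$ is simple and has positive right and left eigenvectors $u(x)$ and $v(x)$. With the normalization $\1^Tu=v^Tu=1$, the functions $\lambda,u,v$ are $\mc C^1$. For small $s\ge0$, define a curve $\xi(s)$ in $[0,1]^n$ by
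\[
\xi'=-u(\xi),\qquad\xi(0)=x^* .
\]
It is the path along which a small outbreak would deplete the susceptible fractions.

\begin{thm}\label{thm:stab}
Consider model \eqref{eq:model}, and let $(x^*,\0)$ be an equilibrium point such that $M(x^*)$ is irreducible and $\lambda(x^*)=\gamma$. Then:
\begin{enumerate}
\item[(i)] if $\lambda(\xi(s))<\gamma$ for all small $s>0$, then $(x^*,\0)$ is stable;
\item[(ii)] if $\lambda(\xi(s))\ge\gamma$ for all small $s>0$, then $(x^*,\0)$ is unstable;
\item[(iii)] if $A(\cdot,\0)$ is real analytic near $x^*$, then $(x^*,\0)$ is stable if and only if the sequence $(L^k\lambda(x^*))_{k\ge1}$, where $L=-\sum_iu_i(x)\,\partial/\partial x_i$, has a nonzero term and its first nonzero term is negative.
\end{enumerate}
\end{thm}

The proof uses the cumulative infection as a clock. For a solution near $(x^*,\0)$ with $y(0)\ne\0$, set
\[
\eta=v(x)^Ty>0,\qquad s(t)=\gamma\int_0^t\eta\,\de\tau,\qquad\delta_0=|x(0)-x^*| .
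\]
Regard $x$ and $\eta$ as functions of $s$, and let
\[
m(s)=\max_{[0,s]}\eta,\qquad \chi(s)=\lambda(\xi(s))/\gamma-1 .
\]

\begin{lem}\label{lem:track}
Under the hypotheses of Theorem~\ref{thm:stab}, there are a neighborhood $\mc N$ of $(x^*,\0)$ in $\mc S$ and constants $C,s_0>0$ with the following property. For every solution with $y(0)\neq\0$, as long as it has remained in $\mc N$ and $s\le s_0$, we have $|y|/C\le\eta\le C|y|$ and
\begin{equation}\label{eq:track}
|x(s)-\xi(s)|+|\eta'(s)-\chi(s)|\le C(\delta_0+m(s)) .
\end{equation}
\end{lem}
\begin{proof}
See Appendix~\ref{app:track}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:stab}]
In (i) and (ii), decrease $s_0$ so that $Cs_0\le1/2$ and the sign hypothesis holds on $(0,s_0]$. All estimates are meant in the range where Lemma~\ref{lem:track} applies.

(i) Solutions with $y(0)=\0$ are constant, so let $y(0)\ne\0$. Put $\delta=\delta_0+\eta(0)$ and $X(s)=\int_0^s\chi$, which is negative for $s>0$. Integrating \eqref{eq:track} gives
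\[
\eta(s)\le\eta(0)+X(s)+\tfrac12(\delta_0+m(s)) .
\]
Maximizing over $[0,s]$ we get $m(s)\le2\eta(0)+\delta_0\le2\delta$, and therefore
\[
0<\eta(s)\le X(s)+2\delta .
\]
Fix $s_1\in(0,s_0]$. If $2\delta<-X(s_1)$, then $s$ cannot reach $s_1$. Since $|\xi(s)-x^*|=s$, Lemma~\ref{lem:track} yields
\[
|x-x^*|\le s_1+3C\delta,\qquad|y|\le2C\delta .
\]
Choosing first $s_1$ and then $\delta$ small makes these bounds arbitrarily small. They then prevent the solution from leaving $\mc N$, so they hold for all $t\ge0$.

(ii) For small $\delta>0$, take $y(0)=\delta u(x^*)$ and $x(0)=x^*-y(0)$. This state belongs to $\mc S$, and $\delta_0=|y(0)|\le C\eta(0)$. By \eqref{eq:track}, $\eta'(s)\ge-C_1m(s)$ with $C_1=C(C+1)$. Let $s_1=\min\{s_0,1/(2C_1)\}$. For $s\le s_1$, integration from a point where the maximum $m(s)$ is attained gives
\[
\eta(s)\ge(1-C_1s_1)\,m(s)\ge\eta(0)/2 .
\]
Since $y(t)\to\0$, either the solution leaves $\mc N$ or $s$ reaches $s_1$. In the second case, $\1^T(x+y)$ has decreased by $\gamma\int|y|\,\de t\ge s_1/C$. In both cases the solution leaves a neighborhood of $(x^*,\0)$ that does not depend on $\delta$.

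(iii) The functions $\lambda$, $u$ and $\xi$ are now analytic, and $\gamma\chi^{(k)}(0)=L^k\lambda(x^*)$ for $k\ge1$. If the first nonzero derivative is negative, (i) applies. Otherwise $\chi$ is positive for small $s>0$ or identically zero, and (ii) applies.
\end{proof}

\begin{cor}
Under Assumption~\ref{ass}, every equilibrium point with $x^*>\0$ and $\lambda(x^*)=\gamma$ is stable.
\end{cor}
\begin{proof}
The matrix $M(x^*)=[\psi(x^*)]K[f(\0)]$ is irreducible. For small $s>0$ we have $\psi(\xi(s))<\psi(x^*)$, hence $\lambda(\xi(s))<\gamma$.
\end{proof}

Without monotonicity, both outcomes can occur on the boundary of the stable region.

\begin{exmp}
Let $n=2$, $\gamma=2$ and $A_{ij}(x,\0)=6-5x_i$, a feedback of pandemic fatigue type. With $\psi(a)=a(6-5a)$, we have $\lambda(x)=\psi(x_1)+\psi(x_2)$, and $\xi_i'=-\psi(\xi_i)$ up to an increasing change of parameter. The first two derivatives of $\lambda$ along this curve are
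\[
-\sum_i(\psi\psi')(\xi_i),\qquad \sum_i\big(\psi\,(\psi'^2+\psi\psi'')\big)(\xi_i) .
\]
Both $(1/5,1/5)$ and $(1/5,1)$ lie on the boundary of $\{\lambda<\gamma\}$. The first is stable, as the first derivative is $-8$. The second is unstable, as the two derivatives are $0$ and $12$.
\end{exmp}

The conditions of Theorem~\ref{thm:stab} involve $A(\cdot,\0)$ only. The next example shows that no such criterion can decide the reducible case.

\begin{exmp}\label{ex:red}
Let $\gamma=1$, $x^*=\1$ and
\[
A(x,y)=\begin{bmatrix}1&1\\cy_1&1\end{bmatrix},
\]
so that $A(\cdot,\0)$ does not depend on $c$ and $\lambda(x^*)=\gamma$.

For $c=0$, the equilibrium point is stable. Indeed, $Z_i=\int_0^\infty y_i\,\de t$ equals $x_i(0)+y_i(0)-x_i(\infty)$, while $x_2(\infty)=x_2(0)e^{-Z_2}$ and $x_1(\infty)=x_1(0)e^{-Z_1-Z_2}$. As the initial state tends to $(\1,\0)$, every limit point of $Z$ solves $Z_2=1-e^{-Z_2}$ and $Z_1=1-e^{-Z_1-Z_2}$, hence is zero. Thus $x(\infty)\to\1$, and stability follows from $y(t)\le\1-x(t)\le\1-x(\infty)$.

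For $c>20$, it is unstable. Put $w=\1-x$, start from $w(0)=y(0)=(\delta,\delta/2)$ with $\delta>0$ small, and consider the initially positive quantities
\[
h_1=w_1-w_2,\qquad h_2=y_1-w_1^2,\qquad h_3=y_2-4w_1y_1 .
\]
While all three are nonnegative, \eqref{eq:model} gives
\begin{align*}
h_1=0&\ \Rightarrow\ \dot h_1=x_1y_1(1-cy_1),\\
h_2=0&\ \Rightarrow\ \dot h_2\ge\big(4x_1(1-2w_1)-3\big)w_1y_1,\\
h_3=0&\ \Rightarrow\ \dot h_3\ge(cx_2-20-16w_1)y_1^2 .
\end{align*}
The right-hand sides are positive in a fixed neighborhood of $(\1,\0)$. Until the solution leaves it, all $h_k$ remain positive, so that $y_1>w_1^2\ge\delta^2$. Since $y(t)\to\0$, the solution does leave it.
\end{exmp}

\section{Transient behavior beyond rank-1 interaction matrices}\label{sec:trans}

We call a function of time \emph{unimodal} if, for some $\hat t\ge0$, it is strictly increasing on $[0,\hat t]$ and strictly decreasing on $[\hat t,+\infty)$. An \emph{aggregate} is any function $V:(0,1]^n\to\R$ such that $V(y)<V(\tilde y)$ whenever $y<\tilde y$. This section determines the contact matrices for which one aggregate can be unimodal along all solutions.

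\begin{defn}\label{def}
Let $K$ be nonnegative and irreducible.
\begin{enumerate}
\item[(i)] $K$ is \emph{Lorentzian} if $K=[a]B$, where $a>\0$ and $B$ is symmetric with exactly one positive eigenvalue. In this case, let $W(z)=(z^TBz)^{1/2}$, and let $\theta\ge0$ be the least number such that
\begin{equation}\label{eq:theta}
\sum_{i,j}B_{ij}z_iz_jr_ir_j\ge-\theta\sum_{i,j}B_{ij}z_iz_jr_i^2\qquad\text{for all }z>\0,\ r\in\R^n .
\end{equation}
\item[(ii)] $K$ is \emph{cyclic} if there are vectors $a,b>\0$ and a partition of the nodes into $d\ge3$ classes $\mc V_k$, indexed modulo $d$, such that $K_{ij}=a_ib_j$ when $i\in\mc V_k$ and $j\in\mc V_{k+1}$ for some $k$, and $K_{ij}=0$ otherwise. In this case, let
\[
W(z)=\prod_{k=1}^d\Big(\sum_{j\in\mc V_k}b_jz_j\Big)^{1/d},\qquad\theta=\frac1{\sin^2(\pi/d)} .
\]
\end{enumerate}
\end{defn}

In the Lorentzian case $\theta\le1$, because $2r_ir_j\ge-r_i^2-r_j^2$. Positive rank-$1$ matrices are Lorentzian with $\theta=0$. For both families, we define the aggregate infection curve
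\[
\bar y(t)=W(\phi(y(t))) .
\]

\begin{thm}\label{thm:uni}
Consider model \eqref{eq:local} under Assumption~\ref{ass}, with $K$ Lorentzian or cyclic. Assume that, for every $i$ and every $(x,y)\in\mc S$ with $y_i>0$ and $\theta f_i'(y_i)\ne0$,
\begin{equation}\label{eq:cond}
\phi_i''<0\qquad\text{and}\qquad
\theta\,\frac{y_i(f_i')^2}{f_i}\left(\frac1{|\phi_i''|}+\frac{\psi_i}{\phi_i'\psi_i'}\right)<8 .
\end{equation}
Let $x(0)\ne\0$, $y(0)\ne\0$ and $x(0)+y(0)>\0$. Then:
\begin{enumerate}
\item[(i)] $\bar y$ is unimodal;
\item[(ii)] if $\bar y(0)>0$, the peak time $\hat t$ is positive if and only if $\dot{\bar y}(0)>0$;
\item[(iii)] if $f$ is constant, $\log\bar y$ is strictly concave on $(0,+\infty)$.
\end{enumerate}
\end{thm}

Both this result and its converse rest on a Markov chain attached to $K$. For any irreducible $K$ and $z>\0$, let $P=P(z)$ be the stochastic matrix
\[
P_{ij}=\frac{K_{ij}z_j}{(Kz)_i},
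\]
and let $\mu=\mu(z)>\0$ be its stationary distribution, which is a smooth function of $z$. When $z=\phi(y)$, the entry $P_{ij}$ is the share of the force of infection on $i$ that is due to $j$. Write
\[
\ip qr=\sum_i\mu_iq_ir_i,\qquad\|r\|^2=\ip rr,\qquad
H(q,r)=\sum_{i,j}q_i\,z_i\frac{\partial\mu_j}{\partial z_i}\,r_j .
\]

\begin{lem}\label{lem:form}
If $K$ is Lorentzian or cyclic, then $z_i\,\partial\log W/\partial z_i=\mu_i(z)$ and, for all $q,r\in\R^n$,
\begin{equation}\label{eq:form}
H(r,r)-\|r\|^2+\ip r{Pr}+\ip q{Pr}-\ip q\1\ip r\1\le\frac\theta8\|q\|^2 .
\end{equation}
\end{lem}
\begin{proof}
See Appendix~\ref{app:form}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:uni}]
A node with $y_i(0)=0$ has $x_i>0$ at all times. Hence $y_i(t)>0$ for all $t>0$ if the same holds for some $j$ with $K_{ij}>0$. By irreducibility, $y(t)>\0$ for $t>0$. For such $t$, put $z=\phi(y)$, $\ell=Kz$, $U=\log\bar y$ and
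\[
r_i=\frac{\dot z_i}{z_i},\qquad q_i=\gamma\,\frac{y_if_i'}{f_i},\qquad
D_i=\frac{|\phi_i''|\,\dot y_i^2+\phi_i'\psi_i'\psi_i\,\ell_i^2}{\phi_i}\ge0 .
\]
Note that $\gamma y_i\phi_i'/\phi_i=\gamma+q_i$, so that $-\gamma<q_i\le0$ by Assumption~\ref{ass}. From $\dot\ell_i=\ell_i(Pr)_i$ and $\psi_i\ell_i=\dot y_i+\gamma y_i$, we obtain
\[
\ddot y_i=-\psi_i'\psi_i\ell_i^2+(\dot y_i+\gamma y_i)(Pr)_i-\gamma\dot y_i ,
\]
and therefore
\[
\dot r_i=\frac{\phi_i''\dot y_i^2+\phi_i'\ddot y_i}{\phi_i}-r_i^2
=-D_i+(r_i+\gamma+q_i)(Pr)_i-\gamma r_i-r_i^2 .
\]
By Lemma~\ref{lem:form}, $\dot U=\ip r\1$, so that $\ddot U=H(r,r)+\ip{\dot r}\1$. Using $\ip{Pr}\1=\ip r\1$ and then \eqref{eq:form},
\begin{align}
\ddot U&=H(r,r)-\|r\|^2+\ip r{Pr}+\ip q{Pr}-\ip D\1\notag\\
&\le\ip q\1\,\dot U+\sum_i\mu_i\Big(\frac\theta8q_i^2-D_i\Big).\label{eq:ddU}
\end{align}

We claim that the last sum is negative. If $\theta f_i'=0$, its $i$-th term is $-\mu_iD_i\le0$, and is negative when $x_i>0$. If $\theta f_i'\ne0$, let $\Lambda_i$ be the factor in large parentheses in \eqref{eq:cond}. The Cauchy--Schwarz inequality gives
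\[
0<\gamma^2y_i^2=(-\dot y_i+\psi_i\ell_i)^2\le\Lambda_i\phi_iD_i ,
\]
so that, by \eqref{eq:cond},
\[
\frac\theta8q_i^2\le\frac\theta8\,\frac{y_i(f_i')^2}{f_i}\,\Lambda_iD_i<D_i .
\]
Since some $x_i$ is positive, the claim follows.

By \eqref{eq:ddU}, the function
\[
F(t)=\dot U(t)\exp\Big(-\int_0^t\ip q\1\,\de\tau\Big)
\]
is strictly decreasing on $(0,+\infty)$. It has the sign of $\dot{\bar y}$, and it takes negative values because $\bar y(t)\to0$. This proves (i). If $\bar y(0)>0$, then $F$ extends continuously to $t=0$ with value $\dot{\bar y}(0)/\bar y(0)$, which proves (ii). If $f$ is constant, then $q=\0$ and $F=\dot U$, which proves (iii).
\end{proof}

\begin{rem}
For $K=\1\1^T$, condition \eqref{eq:cond} is void and $\bar y=\sum_jf_j(y_j)y_j$. Nodes with $x_i(0)=y_i(0)=0$ can be deleted without changing $\bar y$ or the form of $K$. Hence Theorem~\ref{thm:uni} contains \cite[Theorem 2]{ACCF2}, with the same aggregate. Condition \eqref{eq:cond} is also void, in every rank, when $f$ is constant.
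\end{rem}

\begin{rem}\label{rem:sat}
In Example~\ref{ex:sat}, we have $\psi_i/\psi_i'\le x_i$, $\phi_i'=(1+\alpha_iy_i)^{-2}$ and $|\phi_i''|=2\alpha_i(1+\alpha_iy_i)^{-3}$. When $\theta\alpha_iy_i>0$, the left-hand side of the second inequality in \eqref{eq:cond} is at most
\[
\theta\alpha_i\Big(\frac{y_i}2+\frac{\alpha_iy_i}{1+\alpha_iy_i}\,x_i\Big)<\theta\alpha_i .
\]
Thus Theorem~\ref{thm:uni} applies whenever $\theta\alpha_i\le8$ for all $i$. In particular, it applies to every Lorentzian $K$ if all $\alpha_i\le8$.
\end{rem}

We now prove that the two families of Definition~\ref{def} cannot be enlarged.

\begin{thm}\label{thm:conv}
Consider model \eqref{eq:local} under Assumption~\ref{ass}, with $\lambda_{\max}(A(\1,\0))>\gamma$. If $K$ is neither Lorentzian nor cyclic, then for every aggregate $V$ there are a solution with $x(0),y(0)>\0$ and times $0<t<T$ such that
\begin{equation}\label{eq:valley}
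V(y(t))<\min\{V(y(0)),V(y(T))\} .
\end{equation}
\end{thm}

\begin{proof}
Suppose that \eqref{eq:valley} never occurs for some aggregate $V$. We show that $K$ is Lorentzian or cyclic.

\emph{Step 1: switching among states above the threshold.} Let $x^1,\dots,x^m\in(0,1)^n$ satisfy $\lambda(x^k)>\gamma$, and let $J_k=M(x^k)-\gamma I$ and $t_k>0$. We claim that
\begin{equation}\label{eq:switch}
\lambda_{\max}\big(e^{t_mJ_m}\cdots e^{t_1J_1}\big)\ge1 .
\end{equation}
Each factor has positive entries. If \eqref{eq:switch} fails, take a dominant eigenvector $w^0>\0$ of the product and set $w^k=e^{t_kJ_k}w^{k-1}>\0$, so that $w^m<w^0$. The vector $w^{k-1}$ dominates a positive multiple of the dominant eigenvector of $M(x^k)$, and $\lambda(x^k)>\gamma$. Hence there is $T_k>t_k$ with $e^{T_kJ_k}w^{k-1}>w^{k-1}$.

Put $y^0=\varepsilon w^0$. Recursively, let $y^k$ and $\tilde y^k$ be the infected fractions at times $t_k$ and $T_k$ of the solution starting from $(x^k,y^{k-1})$. On $[0,T_k]$, this solution satisfies $|x-x^k|+|y|=O(|y^{k-1}|)$, hence $\dot y=J_ky+O(|y^{k-1}|^2)$. By induction, for small $\varepsilon>0$ all the initial states lie in $\mc S$, and
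\[
y^k=\varepsilon w^k+O(\varepsilon^2),\qquad\tilde y^k=\varepsilon e^{T_kJ_k}w^{k-1}+O(\varepsilon^2) .
\]
For small $\varepsilon$ we thus have $\tilde y^k>y^{k-1}$ for all $k$, and $y^m<y^0$. Since \eqref{eq:valley} does not occur,
\[
V(y^k)\ge\min\{V(y^{k-1}),V(\tilde y^k)\}=V(y^{k-1}) .
\]
Hence $V(y^m)\ge V(y^0)$, which contradicts $y^m<y^0$ and proves \eqref{eq:switch}.

\emph{Step 2: an inequality along cycles.} Conjugation by $[f(\0)]$ turns $M(x)$ into $[c]K$, with $c_i=f_i(0)\psi_i(x_i)$. As $x$ ranges over $(0,1)^n$, the vector $c$ ranges over the open box $\mc B=\prod_i(0,f_i(0)\psi_i(1))$. For $z>\0$, let $c_i(z)=\gamma z_i/(Kz)_i$, and consider the open set
\[
\Omega=\{z>\0:c(z)\in\mc B\} .
\]
It is nonempty. Indeed, since $\lambda(\1)>\gamma$, some $c\in\mc B$ has $\lambda_{\max}([c]K)=\gamma$, and a positive eigenvector $z$ of $[c]K$ satisfies $c(z)=c$.

We have $[c(z)]K=\gamma[z]P(z)[z]^{-1}$. Convergence of irreducible continuous-time Markov chains then gives
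\[
\lim_{t\to\infty}e^{t([c(z)]K-\gamma I)}=z\,p(z)^T,\qquad p_i(z)=\frac{\mu_i(z)}{z_i} .
\]
Given $z^1,\dots,z^m\in\Omega$, apply \eqref{eq:switch} to the states corresponding to $(1+\delta)c(z^k)\in\mc B$. Let first $\delta\downarrow0$ and then all $t_k\to\infty$. By continuity of the spectral radius,
\begin{equation}\label{eq:cycle}
\prod_{k=1}^mp(z^{k+1})^Tz^k\ge1,\qquad z^{m+1}=z^1 .
\end{equation}

\emph{Step 3: symmetry of $H$.} Let $z(\tau)$, $0\le\tau\le1$, be a smooth closed curve in $\Omega$, and take $z^k=z(k/m)$. Since $p(z)^Tz=1$,
\[
\log\big(p(z^{k+1})^Tz^k\big)=-p(z^{k+1})^T(z^{k+1}-z^k)+O(m^{-2}) .
\]
As $m\to\infty$, \eqref{eq:cycle} gives $\oint p^T\de z\le0$, and reversing the curve gives equality. Hence the form $p^T\de z=\sum_i\mu_i\,\de\log z_i$ is closed on $\Omega$. In other words, the bilinear form $H$ is symmetric at every point of $\Omega$.

\emph{Step 4: an identity for $P$.} Fix $z\in\Omega$, and let $P^*$, with $P^*_{ij}=\mu_jP_{ji}/\mu_i$, be the adjoint of $P$ for $\ip\cdot\cdot$. The derivative of $P_{ij}$ with respect to $\log z$ in the direction $q$ is $P_{ij}(q_j-(Pq)_i)$. Differentiating $\mu^T(I-P)r=0$ in this direction, we obtain
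\[
H(q,(I-P)r)=\sum_{i,j}\mu_iP_{ij}\big(q_j-(Pq)_i\big)r_j=\ip q{(I-P^*P)r} .
\]
Replacing $q$ by $(I-P)q$ and using Step 3, we see that $G=(I-P^*)(I-P^*P)$ is self-adjoint. With $N=P-P^*$, we have $G-G^*=N-P^*NP$. Therefore
\[
N=(P^*)^kNP^k\qquad\text{for all }k\ge1 .
\]
Let $d\ge1$ be the period of $K$. Let $\mc V_k$, indexed modulo $d$, be its cyclic classes, so that $K_{ij}>0$ and $i\in\mc V_k$ imply $j\in\mc V_{k+1}$. The powers of $P^d$ converge to the orthogonal projection $E$ that replaces a vector by its $\mu$-average on each class. Hence $N=ENE$, and in particular
\begin{equation}\label{eq:NE}
N=NE .
\end{equation}

\emph{Step 5: the case $d\ge3$.} For $i\in\mc V_k$ and $j\in\mc V_{k+1}$ we have $P_{ji}=0$, hence $N_{ij}=P_{ij}$. By \eqref{eq:NE},
\[
P_{ij}=\sum_{l\in\mc V_{k+1}}P_{il}\,\frac{\mu_j}{\mu(\mc V_{k+1})}=\frac{\mu_j}{\mu(\mc V_{k+1})} .
\]
Thus $K_{ij}=a_ib_j$, with $a_i=(Kz)_i$ and $b_j=\mu_j/(z_j\mu(\mc V_{k+1}))$, and $K$ is cyclic.

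\emph{Step 6: the case $d\le2$.} The matrices $P$ and $P^*$ map the indicator vector of $\mc V_k$ to those of $\mc V_{k-1}$ and $\mc V_{k+1}$, respectively, and these coincide. Hence $NE=0$, and $N=0$ by \eqref{eq:NE}. It follows that
\[
B_{ij}=\frac{\mu_iP_{ij}}{z_iz_j}=\frac{\mu_i}{z_i(Kz)_i}K_{ij}
\]
is symmetric, and $K=[a]B$ for some $a>\0$. By detailed balance, $p(\tilde z)=B\tilde z/(\tilde z^TB\tilde z)$ for every $\tilde z>\0$. For $m=2$, inequality \eqref{eq:cycle} therefore reads
\[
(z^TB\tilde z)^2\ge(z^TBz)(\tilde z^TB\tilde z),\qquad\tilde z\in\Omega .
\]
Taking $\tilde z=z+\varepsilon w$ with $w^TBz=0$ and $\varepsilon$ small gives $w^TBw\le0$. So $B$ is negative semidefinite on a hyperplane, while $z^TBz>0$. It has exactly one positive eigenvalue, and $K$ is Lorentzian.
\end{proof}

\begin{cor}\label{cor:iff}
Let Assumption~\ref{ass} hold. Suppose either that $f$ is constant, or that the feedback is as in Example~\ref{ex:sat} with all $\alpha_i\le8$ and $K$ has a positive diagonal entry. Then some aggregate is unimodal along every solution with $x(0),y(0)>\0$ if and only if $\lambda_{\max}(A(\1,\0))\le\gamma$, or $K$ is Lorentzian, or $K$ is cyclic.
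\end{cor}
\begin{proof}
Necessity is Theorem~\ref{thm:conv}. For Lorentzian or cyclic $K$, apply Theorem~\ref{thm:uni} and Remark~\ref{rem:sat}, noting that cyclic matrices have zero diagonal. Finally, let $\lambda_{\max}(A(\1,\0))\le\gamma$, and let $v>\0$ be a left dominant eigenvector of $A(\1,\0)$. We have $\psi(x)<\psi(\1)$ because $y>\0$, and $f(y)\le f(\0)$ by concavity of $\phi$. Hence $v^T\dot y<v^T(A(\1,\0)-\gamma I)y\le0$, and $v^Ty$ is strictly decreasing.
\end{proof}

\begin{exmp}
Let $n\ge2$ and $K=\1\1^T+hI$, where $h\ge-1$ measures homophily, with the feedback of Example~\ref{ex:sat}. The eigenvalues of $K$ are $n+h$ and $h$, and \cite[Theorem 2]{ACCF2} covers $h=0$.

For $h<0$, the matrix $K$ is Lorentzian and has full rank. Inserting $K=(1+h)\1\1^T+|h|(\1\1^T-I)$ in \eqref{eq:theta} gives $\theta\le|h|$. If $|h|\alpha_i\le8$ for all $i$, Theorem~\ref{thm:uni} provides the unimodal curve
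\[
\bar y=\Big(\Big(\sum_i\phi_i(y_i)\Big)^2+h\sum_i\phi_i(y_i)^2\Big)^{1/2} .
\]
For $h>0$, however small, $K$ is neither Lorentzian nor cyclic. If $\lambda_{\max}(A(\1,\0))>\gamma$, no aggregate is then unimodal along all solutions.
\end{exmp}

\begin{rem}
For $n=2$, an irreducible $K$ is Lorentzian exactly when $\det K\le0$. The sign of the determinant, which governs the shape of the stable region in \cite[Example 2]{ACCF2}, thus also governs the existence of a unimodal aggregate.
\end{rem}

\section{Conclusion}\label{sec:concl}

For analytic interaction matrices, Theorem~\ref{thm:stab} and \cite[Theorem 1]{ACCF2} together decide the stability of every equilibrium point with irreducible linearized infection matrix. Under Assumption~\ref{ass}, and with the fully susceptible state above the threshold, a unimodal aggregate can exist only for Lorentzian and cyclic contact matrices, and it does exist for them under condition \eqref{eq:cond}.

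Two questions remain open. The first is stability at the threshold in the reducible case, where by Example~\ref{ex:red} the dependence of $A$ on $y$ must enter. The second is how far \eqref{eq:cond} can be relaxed for strongly saturating feedbacks in rank larger than one. We do not claim that this condition is necessary.

\appendix

\section{Proof of Lemma~\ref{lem:track}}\label{app:track}

Let $\Pi(x)=u(x)v(x)^T$. At $x^*$, the eigenvalues of $M-\gamma I+\Pi$ are $1$ and the numbers $\nu-\gamma\ne0$, where $\nu$ ranges over the eigenvalues of $M$ other than $\gamma$. Hence
\[
R(x)=(I-\Pi)(M-\gamma I+\Pi)^{-1}
\]
is $\mc C^1$ near $x^*$. Since $\Pi$ is a projection commuting with $M$, we have $R(M-\gamma I)=I-\Pi$.

Choose a compact convex neighborhood $\mc N$ of $(x^*,\0)$ in $\mc S$ on which $\lambda,u,v,R$ are $\mc C^1$ and $v>\0$. Choose $s_0$ such that $(\xi(s),\0)\in\mc N$ for $s\le s_0$. All constants below are independent of the solution. On $\mc N$, the quantities $\eta$ and $|y|$ are comparable, and
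\[
\dot x=O(\eta),\qquad\dot y=(M(x)-\gamma I)y+O(\eta^2),\qquad\dot x+\dot y=-\gamma y .
\]
Setting $\zeta=x+y+\gamma R(x)y$, it follows that
\[
\dot\eta=(\lambda(x)-\gamma)\eta+O(\eta^2),\qquad
\dot\zeta=-\gamma\Pi y+O(\eta^2)=-\gamma\eta\,u(x)+O(\eta^2) .
\]
Dividing by $\dot s=\gamma\eta$, we get
\begin{equation}\label{eq:slow}
\eta'=\lambda(x)/\gamma-1+O(\eta),\qquad\zeta'=-u(x)+O(\eta) .
\end{equation}
Integrate the second equation and subtract the integrated equation of $\xi$. Since $\zeta=x+O(\eta)$ and $u$ is Lipschitz, there is a constant $C_0$ such that
\[
|x(s)-\xi(s)|\le\delta_0+C_0m(s)+C_0\int_0^s|x-\xi|\,\de\sigma .
\]
As $m$ is non-decreasing, Gronwall's inequality gives $|x(s)-\xi(s)|=O(\delta_0+m(s))$. The first equation in \eqref{eq:slow} and the Lipschitz continuity of $\lambda$ give the same bound for $|\eta'(s)-\chi(s)|$. \qed

\section{Proof of Lemma~\ref{lem:form}}\label{app:form}

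In the Lorentzian case, $P_{ij}=B_{ij}z_j/(Bz)_i$ satisfies detailed balance with respect to
\[
\mu_i=\frac{z_i(Bz)_i}{z^TBz} .
\]
In the cyclic case, put $\beta_k=\sum_{j\in\mc V_k}b_jz_j$. Then $P_{ij}=b_jz_j/\beta_k$ for $i\in\mc V_{k-1}$ and $j\in\mc V_k$, so that $\mu_j=b_jz_j/(d\beta_k)$. In both cases $\mu_i=z_i\,\partial\log W/\partial z_i$, and consequently
\begin{equation}\label{eq:H}
H(r,r)=\frac{\de^2}{\de\tau^2}\log W(z_1e^{\tau r_1},\dots,z_ne^{\tau r_n})\Big|_{\tau=0} .
\end{equation}

Let $Q(r)=H(r,r)-\|r\|^2+\ip r{Pr}$. Since $W$ is homogeneous, $P\1=\1$ and $\mu^TP=\mu^T$, the left-hand side of \eqref{eq:form} does not change when a multiple of $\1$ is added to $r$. We may thus assume $\ip r\1=0$. It suffices to prove that
\begin{equation}\label{eq:Q}
Q(r)\le0,\qquad\theta\,Q(r)\le-2\|Pr\|^2 .
\end{equation}
Indeed, if $\theta=0$, then $Pr=\0$ and \eqref{eq:form} follows. If $\theta>0$, then
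\[
Q(r)+\ip q{Pr}\le-\frac2\theta\|Pr\|^2+\|q\|\,\|Pr\|\le\frac\theta8\|q\|^2 .
\]

\emph{Lorentzian case.} By \eqref{eq:H}, $H(r,r)$ is half the variance of $r_i+r_j$ under the distribution $\mu_iP_{ij}=B_{ij}z_iz_j/(z^TBz)$ on pairs $(i,j)$. Thus $H(r,r)=\|r\|^2+\ip r{Pr}$, and $Q(r)=2\ip r{Pr}$.

The matrix $P$ is self-adjoint, and it is similar to $[\omega]B[\omega]$ with $\omega_i=(z_i/(Bz)_i)^{1/2}$. By Sylvester's law of inertia, its only positive eigenvalue is the simple eigenvalue $1$, with eigenvector $\1$. By \eqref{eq:theta}, all its eigenvalues are at least $-\theta$. Every eigenvalue $\nu$ on the orthogonal complement of $\1$ therefore satisfies $\nu\le0$ and $\theta\nu\le-\nu^2$, which gives \eqref{eq:Q}.

\emph{Cyclic case.} Let $\rho_k$ be the $\mu$-average of $r$ on $\mc V_k$. Each class has mass $1/d$, so $\sum_k\rho_k=0$. By \eqref{eq:H}, $H(r,r)$ is the average of the variances of $r$ within the classes, that is, $H(r,r)=\|r\|^2-\frac1d\sum_k\rho_k^2$. Since $(Pr)_i=\rho_{k+1}$ for $i\in\mc V_k$,
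\[
Q(r)=\frac1d\sum_k(\rho_k\rho_{k+1}-\rho_k^2),\qquad\|Pr\|^2=\frac1d\sum_k\rho_k^2 .
\]
On vectors with zero sum, the circulant form $\sum_k\rho_k\rho_{k+1}$ has largest eigenvalue $\cos(2\pi/d)$. Hence $Q(r)\le-2\sin^2(\pi/d)\|Pr\|^2$, which gives \eqref{eq:Q}. \qed

\begin{thebibliography}{99}

\bibitem{ACCF1} M.~Alutto, L.~Cianfanelli, G.~Como and F.~Fagnani. On the dynamic behavior of the network SIR epidemic model. \emph{IEEE Transactions on Control of Network Systems}, 2025. arXiv:2309.14583.

\bibitem{ACCF2} M.~Alutto, L.~Cianfanelli, G.~Como and F.~Fagnani. Network behavioral-feedback SIR epidemic model. arXiv:2507.03852v2.

\bibitem{ACF} M.~Alutto, G.~Como and F.~Fagnani. On SIR epidemic models with feedback-controlled interactions and network effects. \emph{IEEE Conference on Decision and Control}, 2021. arXiv:2105.01538.

\bibitem{BCDI} M.~Bootsma, D.~Chan, O.~Diekmann and H.~Inaba. The effect of host population heterogeneity on epidemic outbreaks. arXiv:2308.06593.

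\bibitem{BH} P.~Br\"and\'en and J.~Huh. Lorentzian polynomials. \emph{Annals of Mathematics} 192, 2020.

\bibitem{CS} V.~Capasso and G.~Serio. A generalization of the Kermack--McKendrick deterministic epidemic model. \emph{Mathematical Biosciences} 42, 1978.

\bibitem{DDZ} J.-F.~Delmas, D.~Dronnier and P.-A.~Zitt. The effective reproduction number: convexity, concavity and invariance. arXiv:2211.11862.

\bibitem{GLP} N.~Guglielmi, L.~Laglia and V.~Protasov. Polytope Lyapunov functions for stable and for stabilizable LSS. arXiv:1406.5927.

\bibitem{Hou} H.~S.~Houthakker. Revealed preference and the utility function. \emph{Economica} 17, 1950.

\bibitem{KM} W.~O.~Kermack and A.~G.~McKendrick. A contribution to the mathematical theory of epidemics. \emph{Proceedings of the Royal Society A} 115, 1927.

\bibitem{Lieb} S.~Liebscher. Dynamics near manifolds of equilibria of codimension one and bifurcation without parameters. \emph{Electronic Journal of Differential Equations}, no.~63, 2011.

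\bibitem{Mei} W.~Mei, S.~Mohagheghi, S.~Zampieri and F.~Bullo. On the dynamics of deterministic epidemic propagation over networks. \emph{Annual Reviews in Control} 44, 2017.

\bibitem{Var} H.~R.~Varian. Non-parametric tests of consumer behaviour. \emph{Review of Economic Studies} 50, 1983.

\end{thebibliography}

\end{document}
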